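\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{lemA}{Lemma A}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\bl}{\square}
\newcommand{\en}{{\dashv}}

\begin{document}

\title[The Common Term Problem and Rule Lengths]{On the Common Term Problem for Dwindling
Convergent Systems: Which Rule Lengths Make It Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{unification, convergent string rewriting systems, dwindling systems,
common term problem, common equation problem, common multiplier problem}

\begin{abstract}
The Common Term (CT) problem asks, for a string rewriting system and strings $\alpha,\beta$,
whether $\alpha W$ and $\beta W$ are equivalent for some $W$. Ak\c{c}am, Cornell, Hono,
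Narendran and Pulver showed that it is undecidable for finite dwindling convergent systems.
We determine, for every set of permitted lengths $(|l|,|r|)$ of the rules $l\to r$ of such
systems, whether CT is decidable. Besides the known monadic case there is exactly one
decidable case: if every rule erases one letter and has $|l|\le 3$, then CT is in NP.
In all other cases CT is undecidable for one fixed system and one fixed $\beta$.
In particular, this holds (i) with rules of the forms $abc\to ab$ and $ab\to\lambda$ only, and
(ii) with rules of the form $abcd\to abc$ only. The undecidability results carry over to the
Common Equation problem.
\end{abstract}

\maketitle

\section*{Introduction}

A unification problem supplies two terms and asks for a substitution that makes them equal.
The \emph{common term} problem turns this around: it supplies two substitutions and asks for a
term on which they agree. It contains the search for expressions left unchanged by the body of
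a loop, which was the motivation in~\cite{AHN,ACHNP}. Over unary function symbols it becomes
the equation $\alpha W=\beta W$ in a finitely presented monoid, also known as the common right
multiplier problem.

Otto~\cite{Otto} proved this problem undecidable for length-reducing convergent string
rewriting systems. Otto, Narendran and Dougherty~\cite{OND} obtained a fixed system of that
kind, and gave a polynomial time algorithm for monadic convergent systems.
Ak\c{c}am, Cornell, Hono, Narendran and Pulver~\cite{ACHNP}, following~\cite{AHN}, extended
undecidability to \emph{dwindling} convergent systems, in which each right-hand side is a proper
prefix of its left-hand side. These are unary subterm-convergent theories, and other problems
about them are decidable: the fixed point problem is in P~\cite{ACHNP}, and Damanik and
Tiu~\cite{DT} have recently shown that divisibility is decidable on both sides.

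The reduction in~\cite{ACHNP} writes the dominoes of a Post correspondence instance into the
rules. Thus the system varies with the instance, and its rules are long and erase long strings.
We find out exactly how much of this is needed. Call $(|l|,|r|)$ the \emph{shape} of a rule
$l\to r$. Our main result, Theorem~\ref{main}, settles the decidability of CT for dwindling
convergent systems under every restriction on shapes. Table~\ref{tab} summarizes it.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|c|}\hline
Permitted shapes & Typical rules & CT\\ \hline
all shapes with $|r|\le1$ & $abc\to a$, \ $ab\to\lambda$ & P \cite{OND}\\
$(1,0)$, $(2,1)$ and $(3,2)$ & $abc\to ab$, \ $ab\to a$ & \fbox{in NP}\\
$(3,2)$ and any one shape not in the row above & $abc\to ab$, \ $ab\to\lambda$ & \fbox{undecidable}\\
any one shape with $|l|\ge4$, $|r|\ge2$ & $abcd\to abc$ & \fbox{undecidable}\\ \hline
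\end{tabular}
\medskip
\caption{CT for finite dwindling convergent systems. The boxed entries are proved here.
Undecidability holds for a fixed system and a fixed $\beta$.}\label{tab}
\end{table}

Left-hand sides of length three therefore suffice, and three is optimal. If every rule has to
erase a single letter, the optimal length is four. In that case normal forms are computed by a
finite transducer that remembers three letters, and CT is undecidable all the same.

We keep one idea of~\cite{ACHNP}, namely that $\alpha$ and $\beta$ can cause different parts of
the same string $W$ to be erased. The system used there is confluent because its rules do not
overlap. In our constructions with short rules, a letter that is erased after $\alpha$ serves
as a context after $\beta$. The rules then overlap, and the work lies in closing the system
under these overlaps without creating false solutions.

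\section*{Notation and Preliminaries}

We follow~\cite{BO}. All systems are finite, $\Sigma$ is the alphabet, and $\lambda$ is the
empty string. We write $\equiv$ for the congruence generated by a system, and \emph{lhs} for
left-hand side. A system is \emph{monadic} if its right-hand sides have length at most one.
A dwindling system terminates, so it is convergent iff the two reducts of every overlap of
two lhs have a common descendant.

Let $S$ be dwindling and convergent, $x$ an irreducible string and $c$ a letter. If $xc$ is
irreducible, we say that $x$ \emph{pushes} $c$. Otherwise an lhs is a suffix of $xc$, and one
step leads to the normal form, which is a prefix of $x$. If this prefix is $x$ itself, then $x$
\emph{absorbs} $c$. We normalize $\alpha W$ and $\beta W$ by reading $W$ one letter at a time,
and call the two current normal forms the two \emph{sides}. The $t$-th letter is read at
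\emph{time} $t$. A \emph{solution} is a string $W$ with $\alpha W\equiv\beta W$.

\begin{lemA}
Let $\alpha\ne\beta$ be irreducible, let $W$ be a shortest solution, and let $Z$ be the normal
form of $\alpha W$.
\begin{enumerate}
\item[(a)] $W$ is irreducible. None of its letters is absorbed by both sides, and its last
letter is not pushed by both.
\item[(b)] If every lhs has length at most $m$, a side that pushes $m-1$ consecutive letters of
$W$ pushes all later ones.
\item[(c)] If every rule erases one letter, both sides are always prefixes of $Z$. The side that
starts longer, called the \emph{writer}, stays longer than the other, called the \emph{reader},
until the last letter. The writer absorbs that letter and the reader pushes it.
\end{enumerate}
\end{lemA}

\begin{proof}
If (a) failed, we could shorten $W$ by reducing it or by deleting the letter in question.
In (b), the next lhs used would be a substring of $W$. In (c) the sides never shrink, so they are
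prefixes of $Z$ and are equal as soon as their lengths are. The difference of the lengths changes
by at most one per letter.
\end{proof}

\section*{Motivation and Problem Statements}

Let $\Theta$ be any set of pairs $(m,k)$ of integers with $m>k\ge0$.

\subsection*{Common Term Problem $\mathrm{CT}(\Theta)$}
\begin{description}
\item[Input] A dwindling convergent system whose rules have shapes in $\Theta$, and strings
$\alpha,\beta$.
\item[Question] Is $\alpha W\equiv\beta W$ for some string $W$?
\end{description}

\subsection*{Common Equation Problem $\mathrm{CE}(\Theta)$}
\begin{description}
\item[Input] A system as above, and strings $\alpha_1,\alpha_2,\beta_1,\beta_2$.
\item[Question] Are there $i,j\in\{1,2\}$ and irreducible $W_1,W_2$ with $(i,W_1)\ne(j,W_2)$
such that $\alpha_iW_1\equiv\alpha_jW_2$ and $\beta_iW_1\equiv\beta_jW_2$?
\end{description}

\medskip\noindent\underline{Example}: The system
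\[ aba\to ab,\quad abb\to ab,\quad bcb\to bc,\quad bcc\to bc,\quad cac\to ca,\quad caa\to ca \]
is convergent. For $\alpha=abc$ and $\beta=ab$, the letter $c$ is a solution. On reading
$acbacb\cdots$ instead, the two sides take turns to push and never meet. So even with
shape $(3,2)$ the sides can keep disjoint parts of an arbitrarily long input.

\section{Common Term Problem}

We treat the decidable case first. Three constructions follow, and
Section~\ref{sec:all} derives all remaining cases from them.

For the constructions we fix a deterministic Turing machine $\mathcal M$ whose halting problem is
$\Sigma^0_1$-complete and whose tape is infinite to the left only, with blank $\bl$. A configuration
is a string in which the scanned letter also carries the state, so each move is a rule
$ab\to cd$. The machine halts by producing a special state-carrying letter $\top$, after which
it has no move. Input configurations do not contain $\top$.

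\subsection{Common Term Problem for Short Rules That Erase One Letter}

Here the system is dwindling and convergent, with shapes in $\{(1,0),(2,1),(3,2)\}$. An irreducible
string either pushes or absorbs a given letter, and its last two letters decide which.

Call a sequence of letters $(c_t)$ \emph{alternating} if, for any five consecutive terms
$c_{t-2},\dots,c_{t+2}$, the string $s_t=c_{t-2}c_t$ is irreducible, absorbs $c_{t+1}$ and pushes
$c_{t+2}$. Confluence makes such sequences rigid.

\begin{lem}\label{rigid}
In a periodic alternating sequence $(c_t)_{t\in\mathbb Z}$, whether $s_i$ absorbs $c_j$ depends
only on $j-i$.
\end{lem}

\begin{proof}
Let $P(i,j)$ mean $s_ic_j\equiv s_i$, and let $Q(i,j)$ mean $s_ic_jc_{j+1}\equiv s_ic_j$.
We use four facts.
\begin{enumerate}
\item[(i)] If $Q(i+1,j)$ holds and $P(i+1,j)$ fails, then $Q(i,j)$ holds. Indeed, $s_{i+1}c_j$ is
irreducible and absorbs $c_{j+1}$, so $c_{i+1}c_jc_{j+1}\equiv c_{i+1}c_j$. Multiply by $s_i$ on
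the left and use $s_ic_{i+1}\equiv s_i$.
\item[(ii)] $P(i,j)$ implies $Q(i,j+2)$, because $c_jc_{j+2}c_{j+3}\equiv c_jc_{j+2}$.
\item[(iii)] $P(i,j)$ and $Q(i,j)$ together imply $P(i,j+1)$.
\item[(iv)] $P(i,j)$, $P(i,j+1)$ and $P(i,j+2)$ do not all hold. Otherwise, by (ii) and (iii),
$s_i$ absorbs every later term, and by periodicity it absorbs $c_{i+2}$.
\end{enumerate}
The \emph{diagonal} $\delta$ consists of the pairs $(i,i+\delta)$. Call it \emph{free} if $Q$
holds and $P$ fails at all its points. Diagonal $2$ is free.

Let $\delta$ be free. By (i), $Q$ holds on diagonal $\delta+1$. So either $\delta+1$ is free, or
$P(i,j)$ holds at one of its points. In the second case $P(i,j+1)$ holds by (iii). If
$P(i+1,j+1)$ failed, then (i) and (iii) would give $P(i,j+2)$, contrary to (iv). Hence $P$
propagates along diagonal $\delta+1$, and by periodicity it holds on all of it. By (iii) it holds
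on diagonal $\delta+2$, and $\delta+3$ is free by (ii) and (iv).

By induction $P$ is constant on every diagonal $\delta\ge2$. Periodicity gives the other
diagonals.
\end{proof}

\begin{thm}\label{np}
Let $\alpha,\beta$ be irreducible, with lengths differing by $g$. If there is a solution, there is
one of length at most $4(g+1)|\Sigma|^4+2g+6$. Hence $\mathrm{CT}(\{(1,0),(2,1),(3,2)\})$ is in
$\mathrm{NP}$.
\end{thm}

\begin{proof}
Let $\alpha\neq\beta$ and let $W$ be a shortest solution. By Lemma~A the writer never pushes two
consecutive letters. Each of its pushes is thus followed by a letter that only the reader pushes,
so its lead never exceeds $g+1$. Write $W=W'W''$, where $W''$ is the longest suffix pushed entirely
by the reader. During $W''$ the lead never grows, and it drops at least at every second letter.
So $|W''|\le2g+2$.

Let $W'=c_1\cdots c_N$. By Lemma~A(b), every push during $W'$ is followed by an absorption on
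the same side. By Lemma~A(a), each letter of $W'$ is then pushed by exactly one side, and the
sides take turns. Thus $W'$ is alternating. Let $h\le g+1$ be the lead of the writer just after
each of its pushes in $W'$.

Suppose $N\ge4h|\Sigma|^4+5$. Take $2|\Sigma|^4+1$ times $t\ge4$, spaced $2h$ apart, at which the
writer pushes. Three of them, $i<j<k$, have the same block $c_{t-3}\cdots c_t$. Repeating
$c_{i+1}\cdots c_k$ gives a periodic alternating sequence that agrees with $W'$ at positions
$i-3,\dots,k$. Since $s_i=s_j$, Lemma~\ref{rigid} shows that for $0\le r<2h$
\[ s_{i+r}\text{ absorbs }c_{j+r+1},\qquad s_{j+r}\text{ absorbs }c_{i+r+1}. \]
After time $i$, read the string
\[ c_{i+1}\,c_{j+2}\,c_{i+3}\,c_{j+4}\cdots c_{i+2h-1}\,c_{j+2h} \]
in place of the rest of $W$. The reader pushes exactly the first, third, \dots\ letters, as it did
after time $i$. The writer pushes exactly the others, as it did after time $j$. The reader now
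holds what the writer held at time $i$, so it ends in $s_i=s_j$. The writer is ahead by
$c_{j+2}c_{j+4}\cdots c_{j+2h}$.

The same is true at time $j+2h$ of the original run, so the part of $W$ after that time completes
a solution. This solution is shorter by $j-i$, a contradiction. The bound follows, and a guessed
solution can be checked in polynomial time.
\end{proof}

\subsection{Common Term Problem for Rules of Shape $(4,3)$}

One more letter of context makes the problem undecidable. The reader will go through one
configuration of $\mathcal M$ while the writer produces constraints on the next one.

We first pass to a Thue system by a known route. Regard the moves of $\mathcal M$ as two-way
relations. By determinism, a configuration is equivalent to a string containing $\top$ only if it
rewrites to that string, as in Post~\cite{Post}. Following Wrochna~\cite[Lemma~2]{Wro}, replace each
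relation $ab=cd$ by
\[ ab=Xb,\qquad Xb=XY,\qquad XY=cY,\qquad cY=cd, \]
with its own new letters $X,Y$. Decode a string by replacing each $XY$ by $ab$, each other $X$ by
$a$, and each other $Y$ by $d$. This keeps $\top$ and turns a new step into at most one old step.
Each relation now changes one letter. Add an end marker $\en$ that occurs in no relation, and let
$\Gamma$ and $\sim$ be the resulting alphabet and congruence.

Call $v\in\Gamma^*$ \emph{good} if, for some $k$, the string $\bl^kv$ is congruent to a string
containing $\top$. Goodness is invariant under $\sim$ and under adding or removing a leading blank.
The machine halts on $C$ iff $\bl\bl C\en$ is good.

A \emph{guard} is a triple $f=(L(f),M(f),R(f))$ of subsets of $\Gamma$ such that $lar\sim la'r$
whenever $l\in L(f)$, $a,a'\in M(f)$ and $r\in R(f)$. Examples are
\[ [a]=(\Gamma,\{a\},\Gamma)\quad(a\in\Gamma),\qquad d=(\Gamma,\{\bl\},\{\bl\}). \]
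A string $v_1\cdots v_n$ \emph{fits} a sequence of guards $f_1\cdots f_n$ if $f_1=d$,
$f_n=[\en]$, and
\[ v_{i-1}\in L(f_i),\qquad v_i\in M(f_i),\qquad v_{i+1}\in R(f_i) \]
whenever the indices are in range. If $v$ fits $F$, then $\bl v$ fits $dF$.

\begin{lem}\label{fit}
Two strings that fit the same sequence are congruent.
\end{lem}

\begin{proof}
Their first and last letters agree. Turn one into the other a letter at a time. Each intermediate
string fits the sequence, so each change is justified by the guard at its position.
\end{proof}

The alphabet of our first system $S_1$ consists of $\$$ and $\pp$ and, for $j\in\mathbb Z/2$, the
letters $\qq^j$ and $\#^j$, a \emph{cell letter} $a^j$ for each $a\in\Gamma$, and a
\emph{guard letter} $f^j$ for each guard $f$. On these letters superscripts are labels, not powers.
Put $U_j=\{\#^j,\qq^j,\pp,\$\}$. The rules are $xyzc\to xyz$, for all choices allowed by the
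following table. We call $xyz$ a \emph{context}.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l|l|l}
 & x & yz & c\\ \hline
1 & \text{in }U_j & f^j\,\#^{j+1} & a^{j+1}\text{ with }a\in R(f)\\
2 & \text{in }U_j\text{, or a cell letter }l^j & \#^{j+1}a^{j+1} &
    f^{j+1}\text{ with }a\in M(f)\text{, and }l\in L(f)\text{ if }x=l^j\\
3 & \text{in }U_j & [\en]^j\,\$ & \pp\\
4 & \text{not a guard letter} & \$\,\pp & \qq^j\text{ or }\bl^j\\
5 & \text{any letter} & \$\,\qq^j & d^{j+1}\text{ or }\#^j\\
6 & \$ & \qq^j\,\bl^j & d^j\\
7 & \text{in }U_j & [\top]^j\,\#^{j+1} & \text{any letter}
\end{array}
\]
Write $z\rhd c$ if $zc$ ends an lhs of rows 1--6. The possibilities are
\[ \$\rhd\pp,\qquad \pp\rhd\qq^j,\bl^j,\qquad \qq^j\rhd d^{j+1},\#^j,\qquad
\#^j\rhd a^j,\qquad a^j\rhd f^j. \]

\begin{lem}
$S_1$ is convergent.
\end{lem}

\begin{proof}
Three facts can be read from the table.
\begin{enumerate}
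\item[(i)] No context $xyz$ has $x\rhd y$. The possible $\rhd$-predecessors of $f^j$ are cell
letters and $\qq^{j+1}$, and that of $\#^{j+1}$ is $\qq^{j+1}$. None lies in $U_j$. The letter $\$$
has no predecessor, and that of $\qq^j$ is $\pp$.
\item[(ii)] If $xyzc$ is an lhs of rows 1--6, then $yzc$ is not a context. For rows 1 and 3, this
is because rows 2 and 4 do not allow a guard letter as $x$. For the other rows, $zc$ does not occur
in the column $yz$.
\item[(iii)] If $xyzc$ is an lhs and $x'\rhd x$, then $x'yzc$ is an lhs. Indeed, the predecessors
of the letters of $U_j$ and of $l^j$ lie in $U_j$, no guard letter is a predecessor, and $\$$ has
none.
\end{enumerate}
Let a proper suffix of an lhs $uc$ be a prefix of an lhs. If $uc$ is in row 7, both reducts reduce
to $u$. Otherwise, by (i) and (ii), the overlap is the single letter $c$. The overlapped string
$ucyzc'$ has the reducts $ucyz$ and $uyzc'$. Both reduce to $uyz$, the second by (iii).
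\end{proof}

The \emph{cell block} with content $v_1\cdots v_n$ and the \emph{guard block} with content
$f_1\cdots f_n$ are
\[ \qq\,v_1\,\#\,v_2\cdots\#\,v_n\qquad\text{and}\qquad \pp\,f_1\,\#\,f_2\cdots\#\,f_n. \]
Here and below, omitted labels alternate from one cell or guard to the next, and $\qq$ and $\#$
have the label of the cell or guard to which they are prefixed. For an input configuration $C$,
let $Z_1$ be the cell block with content $\bl\bl C\en$ and last label $0$, and put
\[ \beta=\#^0\,[\en]^0\,\$,\qquad \alpha=\beta\,Z_1\,\$\,\pp. \]
Both strings are irreducible.

The sides are \emph{ready} if one, the \emph{cell side}, ends in a context of row 3, and the other,
the \emph{guard side}, ends in a context of row 4. Thus $\alpha,\beta$ are ready. Let $v$ fit $F$.
A \emph{round} is one of the strings
\begin{align*}
&\qq^j\,\bl^j\,d^j\;(\#\,v_2f_2)\cdots(\#\,v_nf_n)\;\$\,\pp,\\
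&\qq^j\,d^{j+1}\#^j\,\bl^j\,d^j\;(\#\,v_2f_2)\cdots(\#\,v_nf_n)\;\$\,\pp.
\end{align*}
Suppose that ready sides read a round in which $[\top]$ does not occur. By rows 1--6, the cell side
receives the cell block of $v$, followed by $\$\,\pp$. The guard side completes the guard block of
$F$ in the first case and of $dF$ in the second, followed by $\$$. The sides are then ready again,
with their roles exchanged.

\begin{lem}\label{rounds}
A shortest solution $W$ for $\alpha,\beta$ contains a letter $[\top]^j$. Up to the first such
letter, $W$ consists of complete rounds and an unfinished one. When that letter is read, the reader
is the cell side and ends in $\top^j$.
\end{lem}

\begin{proof}
By Lemma~A(c), $Z$ absorbs its own last letter. Only row 7 permits this, so $W$ contains a letter
$[\top]^j$. Let $\tau$ be the first time at which one is read. Row 7 is not used up to this time.
The reader only pushes letters that the writer already holds, so it absorbs the letter at time
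$\tau$. The writer absorbs the last letter of $W$. Lemma~A(b) now gives:
\begin{quote}
$(*)$ A side that pushes a letter at a time $\le\tau$ either absorbs the next letter, or pushes the
next letter and absorbs the one after it.
\end{quote}

Suppose both sides push $z$ at a time $<\tau$, and let $c$ be the next letter. By $(*)$ and
Lemma~A(a), one side absorbs $c$, while the other pushes $c$ and then ends in a context. Thus
$z\rhd c$, and $zc$ occurs in the column $yz$. This forces $z$ to be $\$$ or some $\#^j$, and on the
absorbing side $z$ follows a guard letter. So, up to time $\tau$, \emph{each letter is pushed by
exactly one side, unless some side ends in a guard letter}. We follow $W$ from a ready position,
up to time $\tau$ at most.

\emph{The beginning of a round.} The cell side absorbs only $\pp$, and by $(*)$ the guard side
cannot push $\pp$ after $\pp$. So the guard side absorbs the first letter, which is $\qq^j$ or
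$\bl^j$. By $(*)$ the cell side cannot push $\bl^j$ after $\$$, so it is $\qq^j$.

If the cell side pushes the next letter too, that letter is $\bl^j$ by $(*)$. Otherwise the guard
side pushes $d^{j+1}$ or $\#^j$. No context has $\pp$ in the middle, so it pushes a second letter and
ends in $d^{j+1}\#^j$ or $\#^ja^j$. The latter is impossible, because both sides would push $a^j$.
After $d^{j+1}\#^j$ it must absorb a letter. This letter is $\bl^j$, and the cell side pushes it.

\emph{The rest of the round.} Now the cell side ends in a cell letter, and the guard side ends in
$\pp$ or $\#^j$. The guard side absorbs only cell letters and letters $\qq^i$. By $(*)$, the cell
side cannot push any of these after a cell letter. So the cell side absorbs a guard letter $f^j$ by
row 6 or row 2, and the guard side pushes it.

If the time is $\tau$, then $f=[\top]$, so the cell side ends in $\top^j$, and it is the reader.
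Otherwise, by $(*)$, the guard side also pushes the next letter. This is $\#^{j+1}$, or possibly
$\$$ if $f=[\en]$, and the cell side pushes it too. The guard side must absorb the letter after
that, and the cell side pushes it. After $\#^{j+1}$ it is a cell letter allowed by row 1, and we
repeat the argument. After $\$$ it is $\pp$, and the sides are ready. The conditions in rows 1, 2,
3 and 6 say that the cells fit the guards, so a round has been read.
\end{proof}

\begin{thm}\label{t43}
In $S_1$, whose rules all have shape $(4,3)$, the pair $\alpha,\beta$ has a solution iff
$\mathcal M$ halts on $C$.
\end{thm}

\begin{proof}
For the ``only if'' part, apply Lemma~\ref{rounds}. The writer stays one letter $\$$ ahead of the
reader, so its string begins $\beta Z_1\$Z_2\$\cdots$. In round $i$ the reader goes through $Z_i$
while the writer produces $Z_{i+1}$. These are alternately cell blocks and guard blocks. If $v$ and
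$F$ are the contents of the two blocks of a complete round, then $v$ or $\bl v$ fits $F$. By
Lemma~\ref{fit}, the contents of the complete cell blocks are all good or all not good. The block in
which the reader stands at time $\tau$ is complete on the writer's side and contains $\top$. Hence
$\bl\bl C\en$ is good.

For the ``if'' part, consider a string $v$ that begins with two blanks and ends in $\en$. It fits
$F_v=d[v_2]\cdots[v_n]$. Suppose $v$ does not contain $\top$. Then two rounds lead from the cell
block of $v$ to that of $\bl v$, through the guard block of $dF_v$. Likewise, let one relation
change $v$ to $v'$ at a position $i$ with $3\le i<n$. Replace the $i$-th guard of $F_v$ by
$(\{v_{i-1}\},\{v_i,v'_i\},\{v_{i+1}\})$. Both strings fit the new sequence, so two rounds lead from
$v$ to $v'$.

If $\mathcal M$ halts on $C$, we first add enough blanks and then reach in this way a first cell
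block containing $\top$, with content $v$ say. Begin a round for $v$ and $F_v$, and stop when the
writer has pushed $[\top]^j\#^{j+1}$. By row 7 the writer now absorbs everything. The reader holds
a prefix of the writer's string, and reading the missing suffix completes a solution.
\end{proof}

\subsection{Common Term Problem for Shape $(3,2)$ with a Monadic Shape}

The next two constructions use an intermediate device. A \emph{shuttle machine} has a finite
alphabet $H$ and a finite set $T$ of states, disjoint from $H$, with an initial state $t_0$ and a
final state $t_f$. It has a successor relation $\Rightarrow$ on $T$ without cycles of length one or
two, and sets $\Out(t),\On(t)\subseteq H$ for each state $t$. The state $t_f$ has no successor, and
$\Out(t_f)=\emptyset$. A configuration is an unordered pair $\{X,Yt\}$ with $X,Y\in H^+$. There are
two kinds of moves:
\begin{description}
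\item[Write] go to $\{Xh,Yt\}$, if $h\in\Out(t)$ and $X$ does not end in $h$;
\item[Hop] go to $\{Xs,Y\}$, if $t\Rightarrow s$ and the last letter of $Y$ is in $\On(t)$.
\end{description}

\begin{lem}\label{shuttle}
There are a shuttle machine, a string $X_0$ and a computable map $C\mapsto Y_C$ such that
$\mathcal M$ halts on $C$ iff $\{X_0,Y_Ct_0\}$ leads to a configuration $\{X,Xt_f\}$. The strings
$X_0$ and $Y_C$ have length at least two and no two adjacent equal letters. In every reachable
configuration $\{X,Yt_f\}$, the strings $X$ and $Y$ end in the same letter.
\end{lem}

\begin{proof}
Consider the pairs
$(C_1\diamond\cdots C_k\diamond,\ C_1'\diamond\cdots C_{k-1}'\diamond)$, where $\diamond$ is a
separator, each $C_i$ is a configuration, $C_i'$ is its successor, and $C_k$ contains $\top$. They form
a rational relation. So they are generated by the paths from $t_0$ to $t_f$ in a finite graph in
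which each edge appends one letter to one of the two strings, and no edge leaves $t_f$. The machine
halts on $C$ iff some such pair $(x,y)$ satisfies $x=C\diamond y$.

Insert a new letter $*$ after every letter, subdividing the edges accordingly. Let $X_0=\bot*$ with
$\bot$ new, and let $Y_C$ be $\bot*$ followed by the starred form of $C\diamond$. Now an edge never
appends the letter in which its string already ends, and at $t_f$ both strings end in $*$.

Replace each edge from $u$ to $u'$ by a path
$u\Rightarrow s_1\Rightarrow s_2\Rightarrow s_3\Rightarrow u'$ with new states $s_i$. The states
$s_1,s_3$ stand on the first string, and $u,s_2,u'$ on the second. If the edge appends $h$ to the
second string, put $\Out(s_1)=\On(s_2)=\{h\}$. If it appends $h$ to the first, put
$\Out(s_2)=\On(s_3)=\{h\}$. All other sets $\Out$ are empty, and all other sets $\On$ equal $H$.
To traverse the path, the machine must write $h$ exactly once and can write nothing else.
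\end{proof}

We simulate this machine by a system $S_2$. Let $E=\{e_h: h\in H\}$ be new letters, and extend
$\Rightarrow$ by
\[ h\Rightarrow e_g\quad(g\ne h),\qquad e_h\Rightarrow h. \]
There are still no cycles of length one or two. The letters of $H\cup E\cup T$ are \emph{base}
letters, and those of $E\cup T$ are \emph{mobile}. For each mobile $c$ add letters $c'$ and $c''$,
and call $c,c',c''$ \emph{poppable}. For each poppable $p$ add a \emph{barred} letter $\overline p$.

For the unbarred letters $b$, let $A(b)$ be the least sets satisfying the following conditions, in
which $h$ ranges over $H$ and $t$ over $T$.
\begin{enumerate}
\item[(A1)] $h\in A(h)$.
\item[(A2)] If $b\Rightarrow c$, then $c\in A(b)$. If moreover $c$ is mobile, then $c',c''\in A(b)$.
\item[(A3)] If $c\Rightarrow b$ and $c$ is mobile, then $c'\in A(b)$.
\item[(A4)] If $c$ is mobile, then $c''\in A(c')$ and $\overline{c'},\overline c\in A(c'')$.
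\item[(A5)] $\overline{e_h''}\in A(t)$ if $h\in\Out(t)$; \ $\overline{t''}\in A(h)$ if
$h\in\On(t)$; \ and $\overline{t_f}\in A(h)$.
\item[(A6)] If $p\in A(b)$ is poppable, then $\overline p\in A(b)$.
\end{enumerate}
A base letter $u$ \emph{supports} $b$ if $b\notin A(u)$ and one of the following holds:
\[ u\in H\cup E,\ b\in H\cup T;\qquad u\in T,\ b\in E;\qquad b=u';\qquad
b=c''\text{ for some mobile }c. \]
No other letter supports anything. The rules of $S_2$ are
\[ ubf\to ub\quad(u\text{ supports }b,\ f\in A(b)),\qquad\qquad
p\,\overline p\to\lambda\quad(p\text{ poppable}). \]
When the second rule is used, we say that $\overline p$ \emph{pops} $p$.

\begin{lem}\label{conv2}
$S_2$ is convergent.
\end{lem}

\begin{proof}
We claim that if $c\in A(b)$ and $c$ supports $x$, then $b$ supports $x$ or
$\{x\}\cup A(x)\subseteq A(b)$.

Since $c$ is a base letter, either $c=b$, which is trivial, or $b\Rightarrow c$. Then $b$ and $c$
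both lie in $H\cup E$ or both lie in $T$. If $x=c'$, then
$\{x\}\cup A(x)=\{c',c'',\overline{c''}\}\subseteq A(b)$. For any other $x$, the letter $b$ supports
$x$ unless $x\in A(b)$, which can happen in two ways. If $x=y''$ with $b\Rightarrow y$, then
$A(x)=\{\overline{y'},\overline y\}\subseteq A(b)$ by (A2) and (A6). If $x\in H$, then $b=x$ or
$b=e_x$. In the first case $A(x)=A(b)$. The second would give $c=x$, and no letter supports itself.
This proves the claim.

No lhs begins with a barred letter, no $A(p)$ contains $\overline p$, and $b$ supports no letter of
$A(b)$. So the only overlaps are $ubc\,\overline c$ and $ubcxf$, with $c\in A(b)$. The reducts
$ub\,\overline c$ and $ub$ of the first are joined by (A6). The second reduces to both $ubxf$ and
$ubx$. By the claim, either $ubxf\to ubx$, or both strings reduce to $ub$.
\end{proof}

Call a string \emph{stable} if it has length at least two and each letter supports the next one.
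A stable string is irreducible, and if it ends in $b$ it absorbs exactly the letters of $A(b)$.
The strings $\alpha=Y_Ct_0$ and $\beta=X_0$ are stable.

Let $c$ be mobile and $c\Rightarrow b$. Stable sides $Ub$ and $Vc$, with $V$ stable, behave as
follows, where the letter read is shown over each arrow:
\begin{equation}\label{chain}
\begin{split}
\{Ub,Vc\}&\xrightarrow{c'}\{Ub,Vcc'\}\xrightarrow{c''}\{Ubc'',Vcc'\}
\xrightarrow{\overline{c'}}\{Ubc'',Vc\}\\
&\xrightarrow{\overline c}\{Ubc'',V\}\xrightarrow{\overline{c''}}\{Ub,V\}.
\end{split}
\end{equation}
The last step holds provided $\overline{c''}\in A(v)$, where $v$ is the last letter of $V$. The
auxiliary letters thus carry out a test between $c$ and the letter on which it stood. From a
configuration $\{X,Yt\}$ there are two ways into this chain:
\begin{equation}\label{entry}
\{X,Yt\}\xrightarrow{e_g}\{X,Yte_g\}\xrightarrow{g}\{Xg,Yte_g\},\qquad
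\{X,Yt\}\xrightarrow{s}\{Xs,Yt\},
\end{equation}
where $X$ does not end in $g$, and $t\Rightarrow s$. In the first case $c=e_g$ and the test is
$g\in\Out(t)$. In the second case $c=t$ and the test is $v\in\On(t)$. So \eqref{entry} followed by
\eqref{chain} performs exactly a write or a hop. Finally, $\overline{t_f}$ takes $\{X,Yt_f\}$ to
$\{X,Y\}$.

\begin{lem}\label{sound2}
In $S_2$, the pair $\alpha,\beta$ has a solution iff $\mathcal M$ halts on $C$.
\end{lem}

\begin{proof}
The ``if'' part has just been shown. Conversely, let $W$ be a shortest solution. Some side does not
push the last letter; call it the \emph{first} side. Write $W=W'W''$, where $W''$ is the longest
suffix, possibly empty, pushed entirely by the second side.

Consider a push of $b$ on the first side, or on the second side during $W'$. By Lemma~A(b) that side
does not push the next letter. Nor does the next letter pop $b$, since $W$ is irreducible. So $b$ is
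supported by the letter before it, and the next letter lies in $A(b)$. Hence $Z$ is stable, and both
sides are stable during $W'$. By Lemma~A(a), no letter of $W'$ is pushed by both sides.

Also by Lemma~A(a), if a side ending in $u$ absorbs a letter $f$ of $W'$ that the other side pushes,
then $A(f)\not\subseteq A(u)$. For a base letter $u$ this excludes $f=u$, and it excludes $f=c'$ and
$f=c''$ with $u\Rightarrow c$. What remains is
\begin{equation}\label{choice}
u\Rightarrow f,\qquad\text{or}\qquad f=c'\text{ with }c\Rightarrow u.
\end{equation}
We show that $W'$ follows the steps displayed above. In each of the following positions the last
letters of the sides differ, so no letter pops both. A barred letter is never pushed, by stability.
Hence each letter is absorbed by one side, and the other side pushes it or is popped by it.
\begin{itemize}
\item At $\{X,Yt\}$, let $X$ end in $h$. By \eqref{choice} and the definition of support, the only
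possible pushes are $e_g$ with $g\ne h$ after $t$, and a successor of $t$ after $h$. A pop requires
$\overline t\in A(h)$, that is, $t=t_f$.
\item After $e_g$ the next letter lies in $A(e_g)=\{g\}$.
\item At $\{Ub,Vc\}$ the letter $b$ has just been pushed, so the next letter lies in $A(b)$. It is
not $\overline c$, as there is no cycle of length two. So it is pushed after $c$. The successors of
$b$ lie in $E$ if $c$ does, and in $T$ if $c$ does, so $c$ does not support them. By \eqref{choice}
the letter is $c'$.
\item The next letter lies in $A(c')=\{c'',\overline{c''}\}$. Since $\overline{c''}$ does not pop
$b$, it is $c''$. The letter after it lies in $A(c'')$ and must pop $c'$, so it is $\overline{c'}$.
\item The letter $c''$ supports nothing and absorbs only barred letters. So at $\{Ubc'',Vc\}$ and at
$\{Ubc'',V\}$ the next letter is a pop. In the first position it is $\overline c$, because
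$\overline{c''}\notin A(c)$. In the second it is $\overline{c''}$, because $V$ ends in neither $c$
nor $c'$. The side $V$ has to absorb it, so the test succeeds.
\end{itemize}
If $t_f$ is popped, the resulting sides $X,Y$ are stable and end in the same letter of $H$. They
both push or both absorb any next letter, so $W'$ ends there.

We now show that $W''$ is empty. Suppose it is not. It is a proper suffix of the stable string $Z$,
so it has no barred letter and pops nothing. The first side pushes no letter $b$ of $W''$, since the
next letter would both lie in $A(b)$ and be supported by $b$. So the first side equals $Z$ already
after $W'$, and it absorbs all of $W''$. In particular the last letter $z$ of $Z$ lies in $A(z)$,
which means $z\in H$.

The second side after $W'$ is a prefix of $Z$. So if either side then contains a state, $Z$ does.
But in all positions of \eqref{chain} and \eqref{entry}, a side containing a state ends outside $H$.
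Hence $t_f$ has been popped, and the two sides treat the first letter of $W''$ alike. This is a
contradiction, because one absorbs it and the other pushes it.

Thus the sides are equal after $W'$. So $t_f$ has been popped from some configuration $\{X,Xt_f\}$,
and $\mathcal M$ halts on $C$ by Lemma~\ref{shuttle}.
\end{proof}

\begin{thm}\label{t32}
Let $\sigma$ be a shape $(m,0)$ with $m\ge2$, or a shape $(m,1)$ with $m\ge3$. There is a dwindling
convergent system with shapes $(3,2)$ and $\sigma$ in which, for every input $C$, the pair
$Y_Ct_0,\ X_0$ has a solution iff $\mathcal M$ halts on $C$.
\end{thm}

\begin{proof}
Let $n\ge1$. Split each barred letter into $n$ letters $\overline p_1,\dots,\overline p_n$, and put
$P_p=\overline p_1\cdots\overline p_n$. Replace $p\,\overline p\to\lambda$ by $pP_p\to\lambda$, and
replace $ub\,\overline p\to ub$ by the $n$ rules $ub\,\overline p_i\to ub$. The proof of
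Lemma~\ref{conv2} still applies.

Consider the morphism $\overline p\mapsto P_p$, and the morphism in the other direction that sends
$\overline p_n$ to $\overline p$ and erases the other $\overline p_i$. Both fix unbarred letters, and
both send rules to valid equations. So $\alpha,\beta$ have a solution in the new system iff they have
one in $S_2$. This settles $\sigma=(n+1,0)$.

For $\sigma=(n+2,1)$, go on to replace $pP_p\to\lambda$ by the rules $xpP_p\to x$, for all letters
$x$. The overlaps involving these rules are $ubpP_p$, $ubxpP_p$ and $xpP_pqP_q$. Both reducts reduce
to $ub$ in the first two cases, and to $x$ in the third. On strings that begin with a letter of $H$,
as $\alpha W$ and $\beta W$ do, the replacement does not change the rewrite relation.
\end{proof}

\subsection{Common Term Problem for Rules of Shape $(m,2)$}

Fix $n\ge2$. Every rule will have shape $(n+2,2)$, so it is determined by its lhs. Let $\Delta$ be
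an alphabet. We consider two kinds of \emph{instructions}, acting on unordered pairs of strings over
$\Delta$. An instruction specifies all the lower-case symbols in its line.
\begin{description}
\item[Append] $\{Up,\ Vq'q\}\mapsto\{Upb,\ Vq'qb'\}$, where $p\ne q$.
\item[Delete] $\{Ux'xv,\ Vq'q\}\mapsto\{Ux'x,\ Vq'q\}$, where $v=v_1\cdots v_n$ and $v_n\ne q$.
\end{description}
The \emph{script} of an append instruction is $z_0z_1\cdots z_{3n}$, where $z_0=b$, $z_{2n}=b'$, and
the other $z_i$ are distinct new letters \emph{private} to the instruction. The script of a delete
instruction consists of $n$ private letters $y_1\cdots y_n$. With $z_{[i:j]}=z_i\cdots z_j$, an append
instruction contributes the lhs $\ell_1,\dots,\ell_6$, and a delete instruction contributes
$\ell_7,\ell_8,\ell_9$:
\begin{align*}
\ell_1&=p\,z_{[0:n]}, & \ell_2&=z_0\,z_{[n+1:2n+1]}, & \ell_3&=p\,z_0\,z_{n+1}\,z_{[2n+2:3n]},\\
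\ell_4&=q'q\,z_{[0:n-1]}, & \ell_5&=q'q\,z_{[n:2n-1]}, & \ell_6&=q\,z_{[2n:3n]},\\
\ell_7&=x\,v\,y_1, & \ell_8&=x'x\,v_1\,y_{[2:n]}, & \ell_9&=q'q\,y_{[1:n]}.
\end{align*}
Reading a script performs its instruction. For an append, one side uses $\ell_1,\ell_2,\ell_3$ and
the other uses $\ell_4,\ell_5,\ell_6$. For a delete, one side uses $\ell_7,\ell_8$ and the other uses
$\ell_9$.

\begin{lem}\label{scripts}
The system obtained from a finite set of instructions is convergent. If $U\ne V$ are strings over
$\Delta$ that do not end in the same letter, then every shortest solution for $U,V$ begins with the
script of an instruction that applies to $\{U,V\}$.
\end{lem}

\begin{proof}
Every lhs begins in $\Delta$ and ends in a private letter. In an overlap, the last letter of one lhs
must therefore be an inner letter of another lhs of the same instruction. The candidates are
$(\ell_1,\ell_5)$, $(\ell_2,\ell_6)$, $(\ell_5,\ell_2)$, $(\ell_5,\ell_3)$, $(\ell_4,\ell_1)$ and
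$(\ell_7,\ell_9)$. The first four would match a private letter with a letter of $\Delta$. The last two
would need $p=q$ and $v_n=q$. So there are no overlaps.

Let $W$ be a shortest solution. Some side uses an lhs $\ell$ at the last letter of $W$, so $Z$ ends
in the second letter of $\ell$. This differs from the last letter of $\ell$, so the other side does
not push that letter either. Since $W$ is irreducible, we obtain:
\begin{quote}
$(\dagger)$ If a side holds a string over $\Delta$ and the unread part $W_1$ of $W$ is nonempty, then
this side uses another lhs. That lhs is a nonempty suffix of the string followed by a prefix of
$W_1$. In particular, its first private letter is the first private letter of $W_1$.
\end{quote}
Apply this to both sides at the start. They do not use the same lhs, as $U$ and $V$ would then end
in the same letter. The pairs of distinct lhs with the same first private letter are
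$(\ell_2,\ell_3)$, $(\ell_7,\ell_9)$ and $(\ell_1,\ell_4)$. The first is excluded, since both $U$ and
$V$ would end in $z_0$.

For $(\ell_7,\ell_9)$, the letters before $y_1$ differ, so $W$ begins with $y_1$. By $\ell_9$ it
begins with $y_{[1:n]}$. After $y_1$, the side that used $\ell_7$ must use $\ell_8$ by $(\dagger)$.
So the instruction applies.

For $(\ell_1,\ell_4)$, exactly one letter of $W$ precedes $z_1$: with none, both strings would end in
$z_0$, and with more, $\ell_1$ would lie inside $W$. So the instruction applies, and $W$ begins with
$z_{[0:n]}$. Say $U$ uses $\ell_1$ and $V$ uses $\ell_4$. By $(\dagger)$ the $V$-side uses $\ell_5$
next, so $W$ begins with $z_{[0:2n-1]}$. The $U$-side therefore uses $\ell_2$ or $\ell_3$ next.

With $\ell_3$, the letter $z_{2n+2}$ would follow $z_{n+1}$. For $n\ge3$ we know that $z_{n+2}$
follows instead. For $n=2$ this contradicts $(\dagger)$ on the $V$-side, as $z_{2n+2}$ is not the
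first private letter of any lhs. So $\ell_2$ is used, and $W$ begins with $z_{[0:2n+1]}$. Then the
$V$-side uses $\ell_6$ after $\ell_5$, and $W$ begins with the whole script.
\end{proof}

\begin{thm}\label{tm2}
For each $m\ge4$ there are a dwindling convergent system with all rules of shape $(m,2)$, a string
$\beta$, and a computable map $C\mapsto\alpha_C$, such that $\alpha_C,\beta$ have a solution iff
$\mathcal M$ halts on $C$.
\end{thm}

\begin{proof}
Let $n=m-2$. Code each letter or state $a$ of the shuttle machine by the power $a^n$, and let
$\alpha_C$ and $\beta$ be the codes of $Y_Ct_0$ and $X_0$. Consider the triples $\mu=(h,t,a)$ with
$h\in H$, $t\in T$, and either $a\in\Out(t)\setminus\{h\}$ or $t\Rightarrow a$. Let $\Delta$ consist
of $H$, $T$ and new letters $\mu_1,\dots,\mu_n$ for each triple. Take the following instructions,
with all choices of the unspecified letters:
\begin{itemize}
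\item for each $\mu$, append with $(p,q,b,b')=(h,t,a,\mu_1)$, append with
$(p,q,b,b')=(a,\mu_i,a,\mu_{i+1})$ for $1\le i<n$, and delete with $v=\mu_1\cdots\mu_n$ and $q=a$;
\item delete with $v=t^n$, $x\in\On(t)$ and $t\Rightarrow q$;
\item delete with $v=t_f^n$ and $q\in H$.
\end{itemize}
Once the first instruction for $\mu$ has been applied, the others for $\mu$ are forced. Their net
effect is to append $a^n$ to the side that ended in $h$. If $a\in H$, this is a write. If $a\in T$,
the only possible continuation is an instruction of the second kind, which completes a hop. So the
instructions simulate exactly the shuttle machine, followed by the removal of $t_f$. This proves the
``if'' part.

Until $t_f$ is removed, the two sides end in different letters. By Lemma~\ref{scripts}, a shortest
solution therefore simulates a run to some $\{X,Yt_f\}$, and the codes of $X$ and $Y$ have a
solution. Suppose $X\ne Y$, and cut the longest common suffix from the two codes. The remaining pair
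still has a solution, so by Lemma~\ref{scripts} an instruction applies to it. But every instruction
needs a side that ends in a letter outside $H$. Hence $X=Y$, and $\mathcal M$ halts on $C$.
\end{proof}

\subsection{Common Term Problem for Arbitrary Shapes}\label{sec:all}

The main result now follows by padding.

\begin{thm}\label{main}
Let $\Theta$ be a set of pairs $(m,k)$ with $m>k\ge0$.
\begin{enumerate}
\item If $k\le1$ for all $(m,k)\in\Theta$, then $\mathrm{CT}(\Theta)$ is in $\mathrm P$.
\item If $\Theta\subseteq\{(1,0),(2,1),(3,2)\}$, then $\mathrm{CT}(\Theta)$ is in $\mathrm{NP}$.
\item In every other case there are a finite dwindling convergent system with shapes in $\Theta$ and
a string $\beta$ such that the set $\{\alpha:\ \alpha W\equiv\beta W\text{ for some }W\}$ is
$\Sigma^0_1$-complete, and hence undecidable.
\end{enumerate}
\end{thm}

\begin{proof}
Part (1) is the known result that CT is decidable in polynomial time for finite monadic convergent
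systems \cite[Lemma~3.7]{OND}. Part (2) is Theorem~\ref{np}.

The set in (3) is recursively enumerable, so it suffices to reduce the halting problem of
$\mathcal M$ to it. To \emph{pad} a system, replace each rule $l\to r$ by the rules $xl\to xr$ for all
letters $x$. The padded system leaves the first letter of a string alone and rewrites the rest as
before. So it is again dwindling and convergent, and $x\alpha,x\beta$ have the same solutions in it
as $\alpha,\beta$ had before. Padding changes the shape $(m,k)$ to $(m+1,k+1)$.

Suppose $\Theta$ contains a shape $(m,k)$ with $k\ge2$ and $m\ge4$. If $m-k=1$, pad the system of
Theorem~\ref{t43} $k-3$ times. If $m-k\ge2$, pad the system of Theorem~\ref{tm2} for the shape
$(m-k+2,2)$ a total of $k-2$ times.

Otherwise, since (1) does not apply, $(3,2)$ is in $\Theta$ and is its only shape with $k\ge2$. Since
(2) does not apply, $\Theta$ also contains some $(m,0)$ with $m\ge2$ or some $(m,1)$ with $m\ge3$.
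Theorem~\ref{t32} finishes the proof.
\end{proof}

Taking for $\Theta$ the set of all shapes recovers the undecidability theorem of~\cite{ACHNP}. Since
dwindling systems are length-reducing, part (3) also sharpens the fixed-system result of~\cite{OND}.
The fixed string $\beta$ cannot be taken empty, because that case is the fixed point problem, which is
decidable for these systems~\cite{ACHNP}.

\section{Common Equation Problem}

It is shown in~\cite{ACHNP} that CE is in P for monadic convergent systems, and that CT reduces to CE
without a change of system. We use that reduction.

\begin{cor}
For every $\Theta$ in case (3) of Theorem~\ref{main}, there is a fixed finite dwindling convergent
system with shapes in $\Theta$ for which CE is undecidable.
\end{cor}

\begin{proof}
For $\alpha\ne\beta$, take $(\alpha_1,\alpha_2,\beta_1,\beta_2)=(\alpha,\beta,\lambda,\lambda)$. The
second equation of CE forces $W_1=W_2$, since both strings are irreducible. Hence $i\ne j$, and the
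first equation reads $\alpha W_1\equiv\beta W_1$.
\end{proof}

\section*{Conclusion and Future Work}

For finite dwindling convergent systems, a restriction on rule shapes makes the common term problem
decidable exactly when it forces the system to be monadic, or forces every rule to erase one letter
from an lhs of length at most three. Under any other restriction the problem is undecidable for a
fixed system. Our systems have large alphabets and many rules, and we have not tried to reduce either.

Two questions remain about the shapes $(1,0)$, $(2,1)$ and $(3,2)$. We do not know whether CT for this
class is in P or is NP-complete. Nor do we know whether CE is decidable for it; the answer would be
the missing step toward the same classification for CE.

\end{document}
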